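# Equilibrium Programming with Inexact Data: A Sharp Threshold between Bounded and Nearly Exponential Deterministic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** — Equilibrium problems on a product of Euclidean balls are considered. The objective function is Lipschitz, convex in its second argument, and subject to finitely many inequalities in which norms occur only as upper bounds. Skew-symmetry is an example. Let $\varepsilon^*$ be the accuracy to which such problems are always solvable in Hilbert space. Every accuracy $\varepsilon>\varepsilon^*$ is shown to be attainable with a number of oracle calls independent of the dimension. For $\varepsilon<\varepsilon^*$, every deterministic method needs $2^{d^{1-o(1)}}$ calls in dimension $d$, provided that the oracle and the inequalities are allowed an arbitrarily small fixed error. The proof rests on a Johnson–Lindenstrauss lemma, with additive error, for points chosen adaptively.

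## 1. FORMULATION OF THE PROBLEM

Let $E$ be a real Hilbert space with closed unit ball $B(E)$. Fix the number of players $n$, and put $\Omega=\Omega(E)=B(E)^n$, with $|v|^2=\sum_i|v_i|^2$. The problem is to find a point

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid w\in\Omega\}.\tag{1.1}$$

We call $\Phi$ *admissible* if it is convex in $w$, $\Phi(0,0)=0$, and

$$|\Phi(v,w)-\Phi(v',w')|\le|v-v'|+|w-w'|.$$

An approximate solution is assessed by its residual

$$\Delta(v)=\Phi(v,v)-\inf\{\Phi(v,w)\mid w\in\Omega\}.$$

A method learns about $\Phi$ from a *$\delta$-oracle*. Given $v,w\in\Omega$, the oracle returns an affine function $\ell$, with gradient of norm at most 1, such that

$$\ell\le\Phi(v,\cdot)\ \text{ on }\Omega,\qquad \ell(w)\ge\Phi(v,w)-\delta.\tag{1.2}$$

Only the oracle calls are counted.

If $E=\mathbb R^d$, then (1.1) is solvable by the Kakutani theorem, but that theorem supplies no efficient method. Antipin [1] singled out the skew-symmetric functions and, under a mixed Lipschitz condition, reduced (1.1) for them to a sequence of ordinary convex minimizations. This raises a general question: which inequalities on $\Phi$ make an equilibrium computable, and to what accuracy?

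We answer it for the family of conditions defined in Section 2. Each condition has a threshold $\varepsilon^*$, which measures the failure of the Kakutani theorem in infinite dimension under that condition.

- If $\varepsilon>\varepsilon^*$ and the oracle is sufficiently accurate, residual $\varepsilon$ is attained with a number of calls independent of $d$ (Theorem 1).
- If $\varepsilon<\varepsilon^*$, every deterministic method needs more than $2^{d/\log\cdots\log d}$ calls for large $d$, with any fixed number of logarithms. Here the oracle and the condition are allowed an arbitrarily small fixed error (Theorem 3).

Exhaustive search takes $2^{O(d)}$ calls, so the second bound is nearly exact. In this model, therefore, a condition yields subexponential methods at every accuracy exactly when it yields approximate equilibria without compactness.

Earlier results concern particular classes. Polynomial methods are known under the Minty condition [2]. Exponential lower bounds are known for Brouwer fixed points at a sufficiently small constant accuracy [3, 4], and for min-max problems at inverse-polynomial accuracy [5]. For network Cournot games, the degree of the demand function at which hardness begins was determined in [6]. We know of no earlier result that identifies the accuracy at which hardness begins for a general condition.

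## 2. FINITE-POINT CONDITIONS

The two hypotheses of [1] just mentioned are skew-symmetry,

$$\Phi(w,w)-\Phi(w,v)-\Phi(v,w)+\Phi(v,v)\ge0,\tag{2.1}$$

and the mixed Lipschitz condition

$$|\Phi(v,w)-\Phi(v,w')-\Phi(v',w)+\Phi(v',w')|\le L|v-v'|\,|w-w'|.\tag{2.2}$$

Each involves finitely many points, and norms occur only on the larger side of the inequality. We take these features as a definition.

**Definition 1.** *Let $M_1,\dots,M_l$ be linear combinations, with fixed real coefficients, of the $kn$ blocks of the points $v^1,\dots,v^k\in\Omega$. Let $\Gamma(a;s)$ be continuous on $\mathbb R^{k\times k}\times\mathbb R^l_+$ and nonincreasing in each component of $s$. For $\delta\ge0$, the class $\mathcal K(\delta)$ consists of all admissible functions, over all Hilbert spaces, such that*

$$\Gamma\big((\Phi(v^i,v^j))_{i,j\le k};\,|M_1|,\dots,|M_l|\big)\le\delta\qquad\forall\,v^1,\dots,v^k\in\Omega.\tag{2.3}$$

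Finitely many conditions are combined by taking the maximum of their functions $\Gamma$. Linear inequalities among values of $\Phi$ may also involve midpoints, or points assembled from blocks of other points. Such a point is treated as a further variable, and a large multiple of its distance from the intended position is subtracted. Since $\Phi$ is Lipschitz, the resulting condition is equivalent to the original one.

**Definition 2.** *The threshold of condition* (2.3) *is*

$$\varepsilon^*=\sup_{\Phi\in\mathcal K(0)}\ \inf_{v\in\Omega}\Delta(v),\tag{2.4}$$

*with $\varepsilon^*=0$ if $\mathcal K(0)$ is empty.*

Finite-dimensional problems contribute zero to (2.4). Nevertheless, $\varepsilon^*$ turns out to govern their complexity.

## 3. EXAMPLES

Put $\Psi(v,w)=\Phi(v,w)-\Phi(v,v)$.

**1. Skew-symmetric and quasimonotone functions.** Inequality (2.1) implies the condition $\min\{\Psi(v,w),\Psi(w,v)\}\le0$. Even this weaker condition has threshold zero, by the argument of [7], which we recall.

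The sets $\{v\mid\Psi(w,v)\le0\}$ are weakly compact. By the KKM lemma, either they have a common point $v^*$, or some convex combination $v^*$ of points $w^i$ satisfies $\Psi(w^i,v^*)>0$ for all $i$. In the second case, $\Psi(w,w^i)\le0$ for all $w$ near $v^*$. So in both cases $\Psi(w,v^*)\le0$ for all $w$ near $v^*$.

For $w=v^*+t(z-v^*)$ with small $t>0$, convexity now gives $0=\Psi(w,w)\le t\Psi(w,z)$. Dividing by $t$ and letting $t\to0$, we obtain $\Delta(v^*)=0$.

**2. Potential games.** Suppose that $\Psi(v,w)=\sum_i\Psi(v,(w_i,v_{-i}))$, and that $\Psi$ sums to zero along every closed path of at most four unilateral moves. These are conditions of the form (2.3). By [8], they give a bounded potential $P$ with

$$\Psi(v,(w_i,v_{-i}))=P(w_i,v_{-i})-P(v).$$

Then $\Delta(v)\le n(P(v)-\inf P)$, and again $\varepsilon^*=0$.

**3. Lipschitz extremal mappings.** Let $n=1$ and $T:B(E)\to B(E)$. The function $\frac12|w-Tv|^2$ has extremal mapping $T$, and it satisfies (2.2) exactly when $T$ is $L$-Lipschitz. The analogue of (2.4) is Goebel's minimal displacement characteristic

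$$\psi(L)=\sup_T\inf_v|v-Tv|,\tag{3.1}$$

where $T$ ranges over the $L$-Lipschitz self-maps of Hilbert balls. For $L>1$,

$$0<\psi(L)\le(1-1/L)\sqrt{L/(L+1)}.$$

The upper bound is from [9]. Positivity follows from [10] by averaging with the identity. Methods for slightly expansive maps were studied in [11]. Theorem 4 shows that $\psi(L)$ is the exact limit for deterministic methods with inexact values.

**4. Weakened skew-symmetry.** Let $n=1$, and replace the right-hand side of (2.1) by $-\sigma|v-w|^2$, where $\sigma>0$. Take a $(1+\sigma)$-Lipschitz map $T$ with $\inf|v-Tv|>0$. For small $\alpha>0$, the function $\alpha\langle v-Tv,w\rangle$ is admissible and satisfies the weakened condition. Its residual is at least $\alpha|v-Tv|^2$. Hence $\varepsilon^*>0$, however small $\sigma$ is.

## 4. THE METHOD OF EXPANDING SUBSPACES

For a given $v$, the averaged iterate after $\lceil4n/\delta^2\rceil$ projected subgradient steps is a point $w(v)$ that minimizes $\Phi(v,\cdot)$ to within $2\delta$. Two more calls give a number $e(v)$ within $\delta$ of $\Phi(v,v)-\Phi(v,w(v))$. Thus,

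$$\Delta(v)\le e(v)+3\delta,\qquad\Phi(v,v)-\Phi(v,w(v))\ge e(v)-\delta.\tag{4.1}$$

The method starts from the subspace $V_1=\{0\}$. At stage $k$, it takes a $(1/k)$-net of $\Omega(V_k)$ of least cardinality and computes $w(v)$ and $e(v)$ at each point of the net. If $e(v)\le\varepsilon-3\delta$ for some $v$, it returns that point. Otherwise, $V_{k+1}$ is spanned by $V_k$ and the blocks of all the points $w(v)$.

The method does not depend on $\Gamma$. It resembles simplicial decomposition [12]. We obtain a uniform bound for it by means of ultraproducts, a known device (see [13]).

**Theorem 1.** *If $\varepsilon>\varepsilon^*$, then there are $\delta>0$ and $N<\infty$ such that, for every $\Phi\in\mathcal K(\delta)$ in every dimension, the method returns a point with $\Delta(v)\le\varepsilon$ after at most $N$ calls to a $\delta$-oracle.*

**Proof.** By (4.1), any returned point has residual at most $\varepsilon$. The number of calls in the first $j$ stages is bounded in terms of $j,n,\delta$ alone. So if the assertion fails, then for every $j$ there is a function $\Phi_j\in\mathcal K(1/j)$, over a space $E_j$, on which the method with $\delta=1/j$ passes $j$ stages without stopping.

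Let $E$ be the ultraproduct of the $E_j$ along a free ultrafilter, and let $\Phi$ be the limit of the $\Phi_j$. Then $\Phi\in\mathcal K(0)$. Let $V_k\subset E$ be the ultraproduct of the subspaces of stage $k$. By (4.1) and the Lipschitz condition, for each $v\in\Omega(V_k)$ there is $w\in\Omega(V_{k+1})$ with

$$\Phi(v,v)-\Phi(v,w)\ge\varepsilon-3/k.$$

The subspaces $V_k$ increase. Let $V$ be the closure of their union. The restriction of $\Phi$ to $\Omega(V)\times\Omega(V)$ belongs to $\mathcal K(0)$, and its residual is at least $\varepsilon$ everywhere. This contradicts (2.4). □

## 5. SEQUENTIAL REDUCTION OF DIMENSION

To prove a converse, we shall make a problem in $\mathbb R^d$ imitate a problem in a Hilbert space $H$ for nearly exponentially many steps.

The Johnson–Lindenstrauss lemma [14] places $N$ points of $H$ in dimension $O(\log N)$ with small distortion, but the points must not depend on the embedding. Our points depend on the images already produced, and such adaptivity defeats linear embeddings [15]. Terminal embeddings [16] preserve the distances from new points to a fixed set, but not the distances among new points. We therefore need a different construction.

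**Definition 3.** *Maps $\iota:B(\mathbb R^d)\to B(H)$ and $\kappa:B(H)\to B(\mathbb R^d)$ are $\tau$-adjoint if*

$$|\langle\kappa y,x\rangle-\langle y,\iota x\rangle|\le\tau\qquad\forall\,x,y.\tag{5.1}$$

The maps need not be linear or continuous. Testing (5.1) with unit vectors gives

$$\Big|\sum c_i\,\iota x^i\Big|\le\Big|\sum c_ix^i\Big|+\tau\sum|c_i|,\qquad\Big|\sum c_i\,\kappa y^i\Big|\le\Big|\sum c_iy^i\Big|+\tau\sum|c_i|.\tag{5.2}$$

Put $\lg_0N=N$ and $\lg_{h+1}N=\max\{2,\log_2\lg_hN\}$.

**Theorem 2.** *Let $\tau>0$ and $h\ge1$, let $d$ be sufficiently large, and put $N=\lfloor2^{d/\lg_hd}\rfloor$. An opponent asks $N$ successive questions, each requesting either a value $\iota x$ or a value $\kappa y$, and sees each answer before asking the next question. There is a deterministic strategy whose answers always extend to a $\tau$-adjoint pair satisfying*

$$|\iota\kappa y-y|\le\tau\quad\text{for every }y\text{ asked}.\tag{5.3}$$

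In particular, $\kappa$ preserves all inner products of the points asked to within $2\tau$.

The idea is as follows. A random linear map drawn at time $t$ is nearly isometric on combinations of the earlier points whose coefficients have small $\ell_1$ norm. We split each new point into pieces and apply to each piece a map drawn after that piece became such a combination. The difficulty is to make correlated pieces of different points choose the same time. Three lemmas are needed.

A *chain* is a sequence $I_1\subset\dots\subset I_m$ of nonempty integer intervals. Two chains are *interlaced* if $I_j\subset I'_{j+1}$ and $I'_j\subset I_{j+1}$ for $j<m$. The recursion in the first lemma is adapted from work on differential privacy [17, 18].

**Lemma 1.** *For $h\ge0$, $0<\gamma<1$, and $N\ge2$, there are an integer $m$ with $2/\gamma\le m\le C(h,\gamma)\lg_hN$, a set $\Sigma$ with $|\Sigma|\le m^{h+1}$, and a rule $\lambda(I,\sigma)\in I_m$, defined for chains in $\{0,\dots,N\}$ and $\sigma\in\Sigma$, such that interlaced chains receive different values for at most a fraction $\gamma$ of all $\sigma$.*

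**Proof.** For interlaced chains, a given integer lies in exactly one of $I_j$ and $I'_j$ for at most one $j$. For $h=0$, it therefore suffices to take $m=\lceil(N+1)/\gamma\rceil$ and return $\min I_j$ for a uniform $j$.

For $h\ge1$, take the rule with parameters $h-1$, $\gamma/2$, and $\lceil\log_2(N+1)\rceil$. Let $m'$ be its chain length, and put $m=4m'$. Let $l_j$ be the least $l$ such that $I_j$ lies in a dyadic block of length $2^l$. Apply the earlier rule to the chain

$$[l_{m'+2-j},\,l_{m'+1+j}],\qquad j=1,\dots,m'.$$

It returns some $l\in[l_2,l_{2m'+1}]$. Let $J$ be the dyadic block of length $2^l$ containing $I_2$. The *candidates* are the endpoints of the two halves of $J$, or the single element of $J$ if $l=0$.

The interval $I_{2m'+1}$ contains a candidate. Indeed, for $l\ge1$ it meets a half of $J$ without being contained in that half. Choose $j$ uniformly in $\{2m'+1,\dots,4m'\}$ and return the least candidate in $I_j$.

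Interlaced chains produce interlaced auxiliary chains, so they receive the same $l$ except with probability $\gamma/2$. They then have the same $J$, since $I_2\cap I'_2\ne\varnothing$. The last step adds at most $4/(2m')\le\gamma/2$ to the probability of disagreement. □

Given positive integers $m$ and $\Lambda$, put $R=(m+1)\Lambda2^\Lambda$. A random *window* is obtained by choosing $k\in\{2,4,\dots,2^\Lambda\}$ and $r\in\{R+1,\dots,2R\}$ uniformly and independently, and setting

$$W=[r_-,r_+],\qquad r_\pm=r\pm(m+1)k.$$

Let $a$ and $b$ be nonincreasing sequences indexed by $\{0,\dots,3R\}$. We say that $a$ *precedes* $b$ if $a(r_-)<b(r_+)$. They are *tied* if

$$a(\rho+k)\le b(\rho)\quad\text{and}\quad b(\rho+k)\le a(\rho)\qquad\text{whenever }\rho,\ \rho+k\in W.$$

**Lemma 2.** *With probability at least $1-160m/\Lambda$, either $a$ and $b$ are tied or one precedes the other.*

**Proof.** Let $F=\max(a,b)$, $f=\min(a,b)$, and $\rho_0=0$. Let $\rho_{i+1}$ be the least $\rho>\rho_i$ with $F(\rho)\le f(\rho_i)$. If there is none, put $\rho_{i+1}=3R+1$ and stop. Call the intervals $[\rho_i,\rho_{i+1})$ gaps.

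If $W$ lies in one gap, then $F(r_+)>f(r_-)$, so one sequence precedes the other. If all gaps meeting $W$ have length at most $k/2$, then every interval $[\rho,\rho+k]\subset W$ contains some $[\rho_i,\rho_{i+1}]$. Hence $F(\rho+k)\le f(\rho)$, and the sequences are tied.

In the remaining case, $W$ contains the first or last element of a gap longer than $k/2$. Let $G_k$ be the number of such gaps. Since $W$ has at most $5mk$ elements, this case has probability at most $10mkG_k/R$ for fixed $k$. Summing a geometric series for each gap gives $\sum_kkG_k\le4(3R+1)\le16R$. It remains to average over $k$. □

Call a window *regular* for a family of sequences if the alternative of Lemma 2 holds for every pair. For a regular window, being tied is an equivalence relation. Indeed, if $a$ and $c$ are both tied to $b$, then $a(r_+)\le b(r)\le c(r_-)$ and symmetrically, so neither precedes the other. Precedence is transitive and orders the classes linearly. If the class of $a$ is not later than that of $b$, then

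$$a(\rho+k)\le b(\rho)\qquad\text{whenever }\rho,\ \rho+k\in W.\tag{5.4}$$

For a finite set $S$, consider the space $\ell_2(S\times\{1,\dots,N\})\otimes H$. Given $y_1,\dots,y_N\in B(H)$, call $e_{\omega,t}\otimes y_i$, where $\omega\in S$ and $i\le t$, an *atom with label $t$*. Let $\Pi_t$ be the orthogonal projection onto the coordinates with labels at most $t$.

**Lemma 3.** *Let $\gamma>0$ and $h\ge1$, and let $N$ be sufficiently large. There are a set $S$ and a number $Z\ge1$ with $|S|,Z\le\lg_hN$, and a rule assigning vectors $Y_1,\dots,Y_N$ to every sequence $y_1,\dots,y_N\in B(H)$, such that:*

*(a) $Y_s$ depends only on $y_1,\dots,y_s$, and $Y_s/Z$ lies in the absolutely convex hull of the atoms with labels at most $s$;*

*(b) $|\langle Y_s,Y_{s'}\rangle-\langle y_s,y_{s'}\rangle|\le\gamma$ for all $s,s'$;*

*(c) if a second sequence $\tilde y$ has the same first $t$ terms and $y_s=\tilde y_{s'}$, then $|\Pi_t(Y_s-\tilde Y_{s'})|\le\gamma$.*

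**Proof.** It suffices to obtain errors $O(\sqrt\gamma)$, with absolute constants, for $\gamma<1/21$. Take $m$, $\Sigma$, and $\lambda$ from Lemma 1 with $h+5$ in place of $h$. Put

$$K=\lceil8m/\gamma\rceil,\qquad T=\lceil K^{2m}/\gamma\rceil,\qquad p=2T+1,\qquad b_j=\lceil p^4/\gamma^2\rceil K^j,$$

$$Q=Tb_0,\qquad\eta=Q^{-1/2},\qquad\Lambda=\lceil320mQ^2/\gamma\rceil.$$

Then $b_{2m}\le\gamma Q$ and $p^2\eta\le\gamma$. By Lemma 2, a window is regular for any given $2Q$ sequences with probability at least $1-\gamma$.

*Step 1: construction.* Let

$$C_{t,\rho}=2^\rho\operatorname{conv}\{\pm y_1,\dots,\pm y_t\},\qquad C_{0,\rho}=\{0\}.$$

For $y=y_s$, put $q=\lfloor Q|y|^2\rfloor$ and

$$\mathcal E(t,\rho)=|y|^2-\operatorname{dist}^2(y,C_{t,\rho}),\qquad a_u(\rho)=\min\{t\mid\mathcal E(t,\rho)\ge u/Q\},\quad1\le u\le q.$$

We call the sequences $a_u$ the *curves* of $y$. Their values lie in $[1,s]$. They are nonincreasing in $\rho$ and nondecreasing in $u$. An index of a curve that falls outside $[1,q]$ is replaced by the nearest endpoint.

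A *seed* $\omega\in S$ consists of a window, an element $\sigma\in\Sigma$, and a number $\theta\in\{1,\dots,Q!\}$. If $q=0$, or if the window is not regular for the curves of $y$, put $Y^\omega=0$.

Otherwise, let $P_u$ be the projection of $y$ onto $C_{a_u(r_+),r_+}$, and let $P_0=0$. The classes of curves divide $\{1,\dots,q\}$ into intervals. Each class containing a multiple of $b_0$ is declared a *piece*, and so is each maximal interval of the remaining indices. There are at most $p$ pieces, and each is a single class or has fewer than $b_0$ elements.

For a piece $U=(f,g]$, put $D_U=P_g-P_f$. Let $u=u(U)$ be the element of $U$ congruent to $\theta$ modulo $|U|$, which is uniformly distributed on $U$. Define the chain

$$I_j=\big[a_{u+b_{m+1-j}}(r+jk),\ a_{u+b_{m+j}}(r-jk)\big],\qquad1\le j\le m,\tag{5.5}$$

and the label $\lambda(U)=\lambda(I,\sigma)$. Finally, put

$$Y^\omega=\sum_Ue_{\omega,\lambda(U)}\otimes D_U,\qquad Y_s=|S|^{-1/2}\sum_\omega Y^\omega.$$

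We have

$$s\ge\lambda(U)\ge a_{u+b_1}(r+mk)\ge a_g(r_+).$$

The last inequality follows from $u+b_1>g$ if $|U|<b_0$, and from (5.4) if $U$ is a class. Thus $P_f,P_g\in C_{\lambda(U),3R}$, which proves (a) with $Z=2p|S|^{1/2}2^{3R}$.

Both $Z$ and $|S|$ are bounded by the fourfold iterate of $x\mapsto2^x$ applied to $Cm$, where $C=C(h,\gamma)$. Since $Cm\le\lg_{h+4}N$ for large $N$, both are at most $\lg_hN$.

*Step 2: near orthogonality.* Let $y'=y_{s'}$, and mark its objects by primes. Fix a window regular for the curves of $y$ and $y'$ together. A *cut* divides their ordered classes into an initial and a final segment.

Consider a cut whose initial segment contains $g$ curves of $y$. Let $t$ be the largest value on $W$ of the initial curves, or $0$ if there are none. Every final curve exceeds $t$ on $W$, so

$$g/Q\le\mathcal E(t,\rho)<(g+1)/Q\qquad\forall\rho\in W.\tag{5.6}$$

If $z$ and $z'$ are the projections of $y$ onto closed convex sets $C\subset C'$, then

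$$|z-z'|^2\le|y-z|^2-|y-z'|^2.\tag{5.7}$$

Let $z$ be the projection of $y$ onto $C_{t,r}$. By (5.6) and (5.7), both $z$ and $P_g$ are within $\eta$ of the projection onto $C_{t,r_+}$. Hence $|z-P_g|\le2\eta$.

If $x\in C_{t,r}$ and $|x|\le1$, then $z\pm\eta x\in C_{t,r+1}$. Thus (5.6) gives $\pm2\eta\langle y-z,x\rangle-\eta^2\le\eta^2$, and so $|\langle y-P_g,x\rangle|\le3\eta$.

The vector $P'_{f'}$ associated with the same or an earlier cut is within $2\eta$ of such an $x$. Therefore $|\langle y-P_g,P'_{f'}\rangle|\le5\eta$. The same holds with $y$ and $y'$ interchanged. It follows that increments of $P$ and $P'$ over disjoint intervals of classes have inner product at most $20\eta$ in absolute value. Also, by (5.6) and (5.7), an increment of $P$ over an interval of classes containing $\nu$ curves of $y$ has squared norm at most $(\nu+1)/Q$.

Let $J(U)$ be the smallest interval of classes containing the piece $U$. Different pieces of $y$ have disjoint intervals. For pieces $U$ and $U'$, let $\nu$ and $\nu'$ count their respective curves in $J(U)\cap J(U')$. Then

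$$|\langle D_U,D'_{U'}\rangle|\le\sqrt{\nu\nu'}/Q+123\eta,\qquad\sum_{U'}\nu\le|U|,\qquad\sum_U\nu'\le|U'|.\tag{5.8}$$

To verify the first inequality when the intersection is nonempty, split each increment into its parts before, inside, and after the intersection. One of the two initial parts vanishes, as does one of the two final parts. The six cross terms contribute at most $120\eta$, and the two middle parts at most $\sqrt{\nu\nu'}/Q+3\eta$.

Taking $y'=y$, we also find that, for any set $X$ of pieces of $y$,

$$\Big|\sum_{U\in X}e_{\omega,\lambda(U)}\otimes D_U\Big|^2\le\sum_{U\in X}|U|/Q+21\gamma.\tag{5.9}$$

In particular, $|Y^\omega|^2\le2$ for every seed.

*Step 3: agreement of labels.* Keep the window of Step 2. Let $c(u)$ and $c'(u')$ be the classes of $a_u$ and $a'_{u'}$. Call $u\in[1,q]$ *bad* if $u+b_{2m}>q$, or if for some $1\le j<2m$ more than $b_{j+1}/2$ curves of $y'$ have classes in

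$$[\,c(u-b_0),\ c(u+b_j)\,).\tag{5.10}$$

A fixed class lies in (5.10) for at most $b_0+b_j\le2b_j$ values of $u$. Each $j$ therefore accounts for at most $4Q/K$ bad indices, and there are at most $2\gamma Q$ in all. Define the bad indices of $y'$ symmetrically.

Suppose that $J(U)$ meets $J(U')$ and that neither $u=u(U)$ nor $u'=u(U')$ is bad. By the description of the pieces,

$$c(u-b_0)\le\min J(U)\le\max J(U')\le c'(u'+b_0).$$

If $c'(u'+b_{j+1})<c(u+b_j)$, then all curves of $y'$ numbered from $u'+b_0$ to $u'+b_{j+1}$ would lie in (5.10), and $u$ would be bad. By this and the symmetric argument,

$$c(u+b_j)\le c'(u'+b_{j+1}),\qquad c'(u'+b_j)\le c(u+b_{j+1}),\qquad1\le j<2m.$$

By (5.4), the two chains (5.5) are interlaced.

Let $\beta_U$ and $\beta'_{U'}$ be the fractions of bad indices in $U$ and $U'$. We have shown that, if $J(U)$ meets $J(U')$, their labels differ with probability at most $\beta_U+\beta'_{U'}+\gamma$ over $\theta$ and $\sigma$. By (5.8) and the Cauchy–Schwarz inequality,

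$$\sum_{U,U'}\beta_U\frac{\sqrt{\nu\nu'}}Q\le\Big(\sum_U\beta_U^2\frac{|U|}Q\Big)^{1/2}\le\sqrt{2\gamma}.$$

Now $\langle Y^\omega,Y'^\omega\rangle$ is the sum of $\langle D_U,D'_{U'}\rangle$ over the pairs with equal labels. The sum over all pairs is $\langle P_q,P'_{q'}\rangle$, which is within $2\eta$ of $\langle y,y'\rangle$. Hence the mean error for this window is at most

$$2\sqrt{2\gamma}+\gamma+123p^2\eta+2\eta=O(\sqrt\gamma).$$

Irregular windows contribute at most $3\gamma$. This proves (b).

*Step 4: two continuations.* In the situation of (c), the curves of the common point satisfy $\min(a_u,t+1)=\min(\tilde a_u,t+1)$. Discard the windows that are irregular for either family. Also discard those for which $a_u(r_+)\le t<a_u(r_-)$ for some $u$. The latter have probability at most $2Q/\Lambda\le\gamma$.

For any remaining window, there is an index $g$ such that, on $W$, we have $a_u=\tilde a_u\le t$ for $u\le g$ and $a_u,\tilde a_u>t$ for $u>g$. There are three kinds of pieces.

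- Pieces with $u(U)>g$ have labels exceeding $t$ and are removed by $\Pi_t$.
- Pieces with $u(U)\le g-b_{2m}$ occur in both constructions, with the same vectors and labels. Their boundaries and chains are determined by the first $g$ curves.
- The remaining pieces have expected total size at most $b_{2m}\le\gamma Q$ in each construction.

By (5.9), $|\Pi_t(Y_s-\tilde Y_{s'})|^2=O(\gamma)$. □

**Proof of Theorem 2.** Fix a small $\gamma$, and apply Lemma 3 with $2N$ and $h+2$ in place of $N$ and $h$. For large $d$, we have $Z,|S|\le\lg_{h+1}d$. Denote the point in question $t$ by $x_t$ or $y_t$, according to its type, and set the other one equal to zero.

After question $t$, we extend a linear map $A$, with values in $\mathbb R^d$, to the span of the atoms with label $t$. We require

$$|\langle A\xi,A\xi'\rangle-\langle\xi,\xi'\rangle|\le\gamma/Z^2,\qquad|\langle A\xi,x_i\rangle|\le\gamma/Z^2\tag{5.11}$$

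for all atoms $\xi$ with label $t$, all atoms $\xi'$ with labels at most $t$, and all $i\le t$.

The new atoms are orthogonal to the old ones. If $A$ is defined on their span by a matrix of independent centered Gaussian entries of variance $1/d$, each requirement fails with probability at most $4\exp(-cd\gamma^2/Z^4)$, where $c>0$ is absolute. There are at most $N^6$ requirements, and $Z^4\log N=o(d)$. So a suitable extension exists, and we fix one. Thus $A$ preserves inner products to within $\gamma$ on $Z$ times the absolutely convex hull of the atoms.

For any $y\in B(H)$, let $\Theta_t(y)$ be the vector $\Pi_tY_{t+1}$ formed from the sequence $y_1,\dots,y_t,y$. Put $\kappa_t(y)=A\Theta_t(y)$. This map is known at time $t$, and $|\kappa_t(y)|^2\le|y|^2+2\gamma$. We claim that

$$\Big|\sum c_i\kappa_t(y^i)\Big|\le\Big|\sum c_iy^i\Big|+O(\sqrt\gamma)\qquad\text{whenever }\sum|c_i|=1.\tag{5.12}$$

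Sampling $\lceil1/\gamma\rceil$ indices with probabilities $|c_i|$ (Maurey's argument) reduces the claim to that many terms, at a cost of $O(\sqrt\gamma)$ on each side. Append the sampled points to $y_1,\dots,y_t$, and let $Y^i$ be their images under Lemma 3. Then

$$\Big|\sum c_iY^i\Big|^2\le\Big|\sum c_iy^i\Big|^2+\gamma,\qquad|\Pi_tY^i-\Theta_t(y^i)|\le\gamma.$$

Together with (5.11), this proves (5.12).

The ball $B(H)$ is weakly compact. By the minimax theorem and (5.12), for every $x\in B(\mathbb R^d)$,

$$\min_{z\in B(H)}\sup_y|\langle\kappa_t(y),x\rangle-\langle y,z\rangle|=\sup_{\sum|c_i|=1}\Big(\Big\langle\sum c_i\kappa_t(y^i),x\Big\rangle-\Big|\sum c_iy^i\Big|\Big)=O(\sqrt\gamma).\tag{5.13}$$

Let $\iota_t(x)$ be a minimizer. The strategy answers $x_t$ by $\iota_t(x_t)$, and answers $y_t$ by the projection of $AY_t$ onto the unit ball. A repeated question receives its earlier answer. At points never asked, define $\iota=\iota_N$, and let $\kappa$ be $\kappa_N$ followed by projection onto the ball.

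Lemma 3(c) gives $|Y_t-\Theta_N(y_t)|\le\gamma$. Hence $|\kappa y-\kappa_N(y)|=O(\sqrt\gamma)$ for all $y$. It also gives $|\Pi_t\Theta_N(y)-\Theta_t(y)|\le\gamma$. By (5.11), the atoms with labels exceeding $t$ contribute at most $\gamma$ to $\langle\kappa_N(y),x_t\rangle$. Therefore,

$$|\langle\kappa_N(y)-\kappa_t(y),x_t\rangle|=O(\sqrt\gamma)\qquad\forall y\in B(H).$$

With (5.13), this shows that $\iota$ and $\kappa$ are $O(\sqrt\gamma)$-adjoint.

If $y$ was asked, then $|\kappa y|^2=|y|^2+O(\gamma)$. Moreover, (5.1) and (5.2) give

$$\langle y,\iota\kappa y\rangle\ge|\kappa y|^2-O(\sqrt\gamma),\qquad|\iota\kappa y|\le|\kappa y|+O(\sqrt\gamma).$$

Hence $|\iota\kappa y-y|^2=O(\sqrt\gamma)$. It remains to take $\gamma$ small in terms of $\tau$. □

## 6. LOWER BOUNDS

We now use the strategy of Theorem 2 as a resisting oracle in the sense of [19].

**Theorem 3.** *Let $0<\varepsilon<\varepsilon^*$, $\delta>0$, and $h\ge1$, and let $d$ be sufficiently large. For every deterministic method making at most $2^{d/\lg_hd}$ calls, there are a function $\Phi_d\in\mathcal K(\delta)$ over $\mathbb R^d$ and a $\delta$-oracle for it such that the method returns a point with $\Delta(v)>\varepsilon$.*

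*If $\Gamma(a;s)$ is convex in $a$ and $\Gamma(0;0)<0$, then $\Phi_d$ can be chosen in $\mathcal K(0)$.*

**Proof.** Choose $\Phi\in\mathcal K(0)$ over a space $H$, and a number $\varepsilon'$, such that $\inf\Delta>\varepsilon'>\varepsilon$. Use Theorem 2 with $h+1$ and a small $\tau$. We apply $\iota$ and $\kappa$ blockwise. The constants in $O(\tau)$ depend only on $n$ and the condition (2.3). Put $\chi=(1+\sqrt n\,\tau)^{-1}$.

When the method calls the oracle at $(v,w)$, we request $\iota v$ and $\iota w$. We choose a subgradient $y$ of $\Phi(\iota v,\cdot)$ at $\iota w$ with $|y|\le1$, request $\kappa y$, and return

$$\ell(w')=\Phi(\iota v,\iota w)+\chi\langle\kappa y,w'-w\rangle-\delta/2.\tag{6.1}$$

Such a subgradient exists because $\Phi(\iota v,\cdot)$ has a convex 1-Lipschitz extension to $H^n$.

When the method returns $\bar v$, we request $\iota\bar v$. We then choose $z\in\Omega(H)$ with

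$$\Phi(\iota\bar v,\iota\bar v)-\Phi(\iota\bar v,z)>\varepsilon'\tag{6.2}$$

and request $\kappa z$. At most $3n\,2^{d/\lg_hd}+2n$ questions have been asked, which is within the allowance for large $d$. So the answers extend to a $\tau$-adjoint pair satisfying (5.3).

We next construct $\Phi_d$. Let

$$\Phi^*(v,y)=\sup_{w\in\Omega(H)}\{\langle y,w\rangle-\Phi(v,w)\},$$

so that $\Phi(v,w)=\sup_{|y|\le1}\{\langle y,w\rangle-\Phi^*(v,y)\}$. For $v,w\in\Omega(\mathbb R^d)$, put

$$\varphi(v,w)=\sup_{|y|\le1}\{\langle\kappa y,w\rangle-\Phi^*(\iota v,y)\},$$

$$\Phi_d(v,w)=\chi\sup_{v'\in\Omega(\mathbb R^d)}\{\varphi(v',w)-|v-v'|\}-c_0,$$

where $c_0$ makes $\Phi_d(0,0)=0$. By (5.2), $\chi|\kappa y|\le1$ for $|y|\le1$. Hence $\Phi_d$ is admissible.

By (5.1), $\varphi(v,w)$ is within $n\tau$ of $\Phi(\iota v,\iota w)$. By (5.2), $|\iota v-\iota v'|\le|v-v'|+O(\tau)$ and $|\iota0|=O(\tau)$. Consequently,

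$$\Phi_d(v,w)=\Phi(\iota v,\iota w)+O(\tau)\qquad\forall\,v,w.\tag{6.3}$$

Three facts remain to be checked for small $\tau$.

First, $\Phi_d\in\mathcal K(\delta)$. By (5.2), applying $\iota$ to $v^1,\dots,v^k$ increases each $|M_j|$ by at most $O(\tau)$. The function $\Gamma$ is nonincreasing in these norms and uniformly continuous on bounded sets. Thus (6.3) transfers the condition from $\Phi$ to $\Phi_d$ with an error that tends to zero with $\tau$.

Second, the answers (6.1) are valid. By (5.1), the subgradient inequality, and (6.3),

$$\ell(w')\le\Phi(\iota v,\iota w)+\langle y,\iota w'-\iota w\rangle+O(\tau)-\delta/2\le\Phi_d(v,w').$$

Also $\ell(w)\ge\Phi_d(v,w)-\delta$, so (1.2) holds.

Third, (5.3), (6.2), and (6.3) give

$$\Phi_d(\bar v,\bar v)-\Phi_d(\bar v,\kappa z)>\varepsilon'-O(\tau)>\varepsilon.$$

For the last assertion, begin with $(1-\alpha)\Phi$, where $\alpha>0$ is small. This function satisfies (2.3) with the negative right-hand side $\alpha\Gamma(0;0)$, which absorbs the error in the first check. □

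The last assertion applies, for example, to (2.1) with a negative constant on the right-hand side.

Theorem 3 also covers proximal methods whose auxiliary problems are solved approximately. For any known continuous convex function $\pi$, composite subgradient steps [20] minimize $\Phi(v,\cdot)+\pi$ to within $2\delta$ in $O(\delta^{-2})$ calls. Here $\pi$ may contain the quadratic and multiplier terms used in [1].

For Example 3, the Lipschitz condition need not be relaxed.

**Theorem 4.** *Let $L>1$. Consider the problem of finding $v$ with $|v-Tv|\le\varepsilon$, where $T$ is an $L$-Lipschitz self-map of $B(\mathbb R^d)$ whose values are supplied with error at most $\delta$.*

*(a) If $\varepsilon>\psi(L)$, then for some $\delta>0$ independent of $d$, a number of evaluations independent of $d$ suffices.*

*(b) If $0<\varepsilon<\psi(L)$, then for every $\delta>0$, every $h\ge1$, and all sufficiently large $d$, every deterministic method needs more than $2^{d/\lg_hd}$ evaluations.*

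**Proof.** (a) Run the method of Section 4 with $w(v)$ equal to the reported value of $Tv$, stopping when $|v-w(v)|\le\varepsilon-\delta$. If there were no uniform bound, the ultraproduct would give an $L$-Lipschitz map $T$ such that

$$\operatorname{dist}(Tv,V_{k+1})\le L/k,\qquad|v-Tv|\ge\varepsilon-(L+1)/k\qquad\forall v\in B(V_k).$$

Then $T$ maps $B(V)$ into itself and displaces every point by at least $\varepsilon$, contrary to (3.1).

(b) Take an $L$-Lipschitz self-map $T$ of $B(H)$ with $\inf|v-Tv|>\varepsilon$. Using Theorem 2 with $h+1$ and a small $\tau$, answer each query $x$ by $f(x)=\kappa T\iota x$. Treat the returned point as one more query. After completing the pair $\iota,\kappa$, we have by (5.2)

$$|f(x)-f(x')|\le L|x-x'|+2(L+1)\tau.$$

On a maximal $\sqrt\tau$-separated subset of the ball, $f$ is therefore Lipschitz with constant $L'=L+2(L+1)\sqrt\tau$. Extend $(L/L')f$ from this subset by the Kirszbraun theorem, and project onto the ball. This gives an $L$-Lipschitz self-map $T_d$ with $\sup|T_d-f|=O(\sqrt\tau)$. Thus all answers are valid for $T_d$ when $\tau$ is small.

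At the returned point $x$, (5.2) and (5.3) give

$$|x-f(x)|\ge|\iota x-\iota\kappa T\iota x|-2\tau\ge|\iota x-T\iota x|-3\tau.$$

Hence $|x-T_dx|>\varepsilon$ for small $\tau$. □

We close with the limits of these results. The bound in Theorem 1 comes from a compactness argument and is not explicit, and nothing is asserted at $\varepsilon=\varepsilon^*$. Conditions that refer to an unknown solution, such as the Minty condition, are not of the form (2.3). Finally, the lower bounds use both the determinism of the method and a positive oracle error. Whether the same thresholds hold for randomized methods, or for exact oracles, remains open.
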